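# THE NONPARAMETRIC PART OF A HETEROSCEDASTIC PARTIAL LINEAR MODEL WITH MANY PREDETERMINED COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $g(t)$ in the model $Y_i=X_i^T\beta+g(T_i)+\varepsilon_i$ when the $p\le n$ linear covariates may react to earlier errors in an unknown way. The errors are martingale differences with bounded conditional variances, and $\beta$ is bounded in norm but need not be sparse. The covariates have conditional covariance at least $I$, squared length at most $Kp$ for a fixed $K>1$, and satisfy a bound on their weighted sums. Let $g$ have Hölder smoothness $s>1/2$. Let the $T_i$ form a regular nonrandom design which first approaches $t$ when a fraction $\rho>0$ of the sample remains. For every $\delta\in(0,1)$, the minimax mean square error then lies between constant multiples of
$$\{n^{-1}+e^{-(1\pm\delta)\rho n/(Kp)}\}^{2s/(2s+1)}.$$
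Thus the classical rate has a sharp threshold at $p=\rho n/(K\log n)$. Below the threshold our estimator is asymptotically normal under standard conditions on the errors, and its variance can be estimated. Uniform consistency is possible if and only if $p=o(n)$.

**Key Words and Phrases:** Asymptotic normality, feedback, heteroscedasticity, many covariates, minimax rate, partial linear model, weak exogeneity.

## 1 INTRODUCTION

The partial linear model
$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad X_i\in\mathbb R^p,\quad T_i\in[0,1],\quad i=1,\dots,n,\tag{1}$$
describes a smooth effect after linear adjustment for other variables. It is often applied to data that arrive in time, as in the study of electricity sales by Engle, Granger, Rice and Weiss (1986). Covariates such as prices may then respond to earlier shocks. The error $\varepsilon_i$ is centred given the present and past covariates, but not given the future ones. Such covariates are called predetermined.

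Speckman (1988) analysed kernel estimators in (1); see also Härdle, Liang and Gao (2000). Liang, Härdle and Werwatz (1997) considered fixed $p$, a nonrandom design and independent heteroscedastic errors. For the nonparametric part they proved mean square consistency, the rate $n^{-1/3}\log n$ under Lipschitz conditions, and asymptotic normality.

For growing $p$ and independent observations, Müller and van de Geer (2015), Yu, Levine and Cheng (2019) and Lian, Zhao and Lv (2019) treat sparse $\beta$. Without sparsity, Wahl (2014) obtains oracle bounds on the integrated risk for nuisance dimensions up to order $n/\log^4n$. Cattaneo, Jansson and Newey (2018) allow a nuisance dimension proportional to $n$ when the target is a fixed number of coefficients. These results do not cover feedback from the errors to the covariates.

Linear regression with predetermined covariates was studied by Lai and Wei (1982). Mikusheva and Sølvsten (2025) show that least squares can be seriously biased when such covariates are numerous, and they correct it under a linear feedback model. Deshpande, Mackey, Syrgkanis and Taddy (2018) reduce the bias by recursive weights. Lin, Khamaru and Wainwright (2025) treat the parametric part of semiparametric models under adaptive sampling. Lower bounds for adaptive designs are given by Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023), for classes in which a covariate vector need not contain fresh randomness in every direction.

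We determine how many predetermined covariates the nonparametric part can tolerate when such randomness is present. For Lipschitz $g$, and under the assumptions below, the rate $n^{-1/3}$ and asymptotic normality hold for $p\le(1-\delta)\rho n/(K\log n)$. For $p\ge(1+\delta)\rho n/(K\log n)$, every estimator loses a power of $n$ in the worst case. To our knowledge, neither this threshold nor the rates beyond it were known.

Section 2 defines the estimator. Section 3 treats consistency and minimax rates, and Section 4 asymptotic normality. Section 5 gives examples and discusses nonrandom covariates, which require a separate argument. The two main lemmas are proved in the Appendix.

## 2 THE ESTIMATOR

Fix $t\in[0,1]$, $s>1/2$, $K>1$ and $B\ge2K$, and put $\kappa=Kp$. The $T_i$ are nonrandom and $1\le p\le n$. The dimension, the design and the law of the data may depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(E|Z|^2)^{1/2}$. The letters $c,C$ denote positive constants independent of $n$ and $p$.

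Let $\mathcal G_s$ be the ball of radius $B$ in the Hölder space of order $s$ on $[0,1]$. In particular, $\mathcal G_1$ consists of bounded Lipschitz functions. Let $\mathcal H$ be the restriction to $[0,1]$ of a Sobolev space on $\mathbb R$ whose order lies in $(1/2,s)$, with reproducing kernel $k$ normalized by $k(x,x)=1$. For $s\ge1$ we may instead take order one and $k(x,y)=e^{-|x-y|}$. The set $\mathcal G_s$ is bounded in $\mathcal H$, and $\mathcal H$ is dense in $C[0,1]$.

Split the sample into its first $m$ and last $\tau=n-m$ observations. If $\beta$ were known, nonrandom weights $a_1,\dots,a_m$ would give the estimator
$$g_n^*(t)=\sum_{i\le m}a_i(Y_i-X_i^T\beta).$$

We estimate $\beta$ from the last $\tau$ observations. Choose $b>0$ and put
$$b_j=2^{-j}b,\qquad q_j=\kappa+b_j,\qquad \lambda_j=(1-1/q_j)^{1/2}.$$
Divide $m+1,\dots,n$ into consecutive stages $I_1,I_2,\dots$ of lengths $\lceil q_1\rceil,\lceil q_2\rceil,\dots$, the last of which may be cut short. For $i\in I_j$ define recursively
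$$W_i=\frac{1\{|X_i|^2\le\kappa\}}{q_j}\Big\{X_i-\sum_{m<l<i}(X_l^TX_i)W_l-b_j\sum_{l\in I_j,\ l<i}\lambda_j^{\,i-l}k(T_l,T_i)W_l\Big\}.\tag{2}$$
Our estimators are
$$\hat\beta=\sum_{i>m}W_iY_i,\qquad \hat g_n(t)=\sum_{i\le m}a_i(Y_i-X_i^T\hat\beta).\tag{3}$$

Without its last sum, (2) is essentially the decorrelating recursion of Deshpande et al. (2018). Its contraction argument is that of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). We add the kernel term to remove $g$, whatever the order of the $T_i$. The decreasing sequence $q_j$ gives a small variance together with the best contraction exponent.

**Assumption 1.** There is a filtration $(\mathcal F_i)$ such that $X_i$ is $\mathcal F_i$-measurable, $\varepsilon_i$ is $\mathcal F_{i+1}$-measurable, and
$$E(\varepsilon_i\mid\mathcal F_i)=0,\qquad \sigma_i^2:=E(\varepsilon_i^2\mid\mathcal F_i)\le B.$$

**Assumption 2.** (a) For every $i$, almost surely, for all $v\in\mathbb R^p$ and $x\in\mathbb R$,
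$$E\big[(v^TX_i-x)^2\,1\{|X_i|^2\le\kappa\}\mid\mathcal F_{i-1}\big]\ge|v|^2.$$
(b) For all nonrandom $a_1,\dots,a_n$,
$$E\Big|\sum a_iX_i\Big|^2\le B\Big\{\Big(\sum|a_i|\Big)^2+p\sum a_i^2\Big\}.$$

**Remark 1.** Part (a) holds if $|X_i|^2\le Kp$ and $\operatorname{Cov}(X_i\mid\mathcal F_{i-1})\succeq I$. Part (b) then holds if also $|E(X_i\mid\mathcal F_{i-1})|\le1$. These are sequential counterparts of the usual conditions on a decomposition $X_i=\mu(T_i)+u_i$, with the trend now allowed to depend on the whole past. We assume neither stationarity nor a model for the feedback.

## 3 CONSISTENCY AND RATES OF CONVERGENCE

We first compare $\hat g_n$ with $g_n^*$. Put
$$\Delta=\inf_{f\in\mathcal H}\Big\{\frac{10(\sqrt B+\|f\|_{\mathcal H})}{\sqrt b}+4\|g-f\|_\infty\Big\}+|\beta|\exp\Big(-\frac{\tau-2b}{2\kappa}\Big).\tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$E\{\hat g_n(t)-g_n^*(t)\}^2\le B\Big\{\Big(\sum|a_i|\Big)^2+p\sum a_i^2\Big\}\Delta^2.$$

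**Proof.** The difference equals $-v^T(\hat\beta-\beta)$, where $v=\sum_{i\le m}a_iX_i$ is $\mathcal F_m$-measurable. Apply Lemma A.1 and Assumption 2(b). ∎

For the given points $T_i$, define the minimax risk
$$\mathcal R_n=\inf_{\tilde g}\sup E\{\tilde g-g(t)\}^2.$$
The infimum is over all estimators. The supremum is over $g\in\mathcal G_s$, $|\beta|\le B$, and all laws satisfying Assumptions 1 and 2.

For lower bounds we use the following fact. If two mixtures of such laws have nonparametric parts $g$ and $-g$, and their total variation distance is at most $1/2$, then
$$\mathcal R_n\ge g(t)^2/2.\tag{5}$$
This follows by integrating $(\tilde g-g(t))^2+(\tilde g+g(t))^2\ge2g(t)^2$ against the minimum of the two mixtures. All our lower bounds use independent $N(0,1)$ errors.

**Theorem 2.** *(a) Suppose that $p=o(n)$ and that $\liminf n^{-1}\#\{i:|T_i-t|\le h\}>0$ for every $h>0$. Then (3) can be tuned so that $E\{\hat g_n(t)-g(t)\}^2\to0$ for every continuous $g$, under Assumptions 1 and 2 and $|\beta|\le B$. Moreover $\mathcal R_n\to0$.*

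*(b) If $\limsup p/n>0$, then $\limsup\mathcal R_n>0$, whatever the points $T_i$.*

**Proof.** (a) Take $\tau=\lceil\sqrt{np}\rceil$ and $b=\tau/4$. Among the $2\tau$ design points nearest to $t$, give weight $1/\tau$ to the $\tau$ earliest. Their indices are at most $n-\tau$. Their distances from $t$ tend to zero because $\tau=o(n)$. Hence $g_n^*(t)$ is mean square consistent.

Since $\tau/p\to\infty$ and $\mathcal H$ is dense in $C[0,1]$, we have $\Delta\to0$, and Theorem 1 applies. Taking $f=g$ in (4) makes the argument uniform over $\mathcal G_s$.

(b) Along a subsequence with $p\ge cn$, a sufficiently small positive constant function satisfies the conditions of Lemma A.2 with $n_0=0$ and $\delta=1$. Apply (5). ∎

Call $a_1,\dots,a_m$ *regular with bandwidth $h$ and constant $A$* if $a_i=0$ for $|T_i-t|>h$ and
$$\sum|a_i|\le A,\qquad \max|a_i|\le\frac A{mh},\qquad \sum a_iQ(T_i)=Q(t)$$
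for every polynomial $Q$ of degree less than $s$. Local polynomial weights are the standard example. For regular weights, $g\in\mathcal G_s$ and $|\beta|\le B$, Taylor's formula and Theorem 1 give
$$E\{\hat g_n(t)-g(t)\}^2\le CA^2\Big[h^{2s}+\frac1{mh}+\Big(1+\frac p{mh}\Big)\Big(\frac1b+e^{-(\tau-2b)/\kappa}\Big)\Big].\tag{6}$$

The rate depends on when the design reaches $t$.

**Assumption 3.** For $h\ge n^{-1/2}$, at most $Cnh$ design points lie within $h$ of $t$. There is $\rho\in(0,1]$ such that, for each $\gamma\in(0,\rho)$, the following hold with some $A=A(\gamma)\ge1$ and all large $n$.

(a) The first $\lceil(1-\rho+\gamma)n\rceil$ points carry regular weights with constant $A$ for every $h\in[n^{-1/2},1/A]$.

(b) $|T_i-t|\ge1/A$ for $i\le(1-\rho-\gamma)n$.

For a time trend, $T_i=i/n$ with $t<1$, this holds with $\rho=1-t$. For almost every realization of independent uniform points it holds with $\rho=1$.

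**Theorem 3.** *Under Assumption 3, for every $\delta\in(0,1)$ there are $c,C>0$ such that, for all large $n$ and all $1\le p\le n$,*
$$c\Big\{\frac1n+e^{-(1+\delta)\rho n/(Kp)}\Big\}^{\frac{2s}{2s+1}}\le\mathcal R_n\le C\Big\{\frac1n+e^{-(1-\delta)\rho n/(Kp)}\Big\}^{\frac{2s}{2s+1}}.$$
*In particular, suppose that $Kp\log n/(\rho n)\to\theta<\infty$. If $\theta<1$, then $\mathcal R_n\asymp n^{-2s/(2s+1)}$. If $\theta>1$, then $\mathcal R_n=n^{-2s/\{(2s+1)\theta\}+o(1)}$.*

**Proof.** *Upper bound.* Put $\gamma=\delta\rho/4$, $m=\lceil(1-\rho+\gamma)n\rceil$ and $b=\gamma n$. Then $\tau-2b\ge(1-\delta)\rho n$ for large $n$. Define
$$N^{-1}=n^{-1}+e^{-(1-\delta)\rho n/\kappa},\qquad h=N^{-1/(2s+1)}\ge n^{-1/2}.$$
If $h>1/A$, the estimator zero has the required risk. Otherwise use (3) with regular weights. Since $p\le n$ and $m\asymp n$, the right side of (6) is at most $C\{h^{2s}+(Nh)^{-1}\}$, as required.

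*Lower bound.* Fix a smooth function $\phi$ that vanishes outside $(-1,1)$, with $0\le\phi\le\phi(0)=1$. For small $c_1$ and all $h\le1$, the function
$$g_h(x)=c_1h^s\phi\{(x-t)/h\}$$
belongs to $\mathcal G_s$. For $h\ge n^{-1/2}$ we have $\sum g_h(T_i)^2\le Cc_1^2nh^{2s+1}$.

First take $h=n^{-1/(2s+1)}$ and $\beta=0$. Let the $X_i$ be independent and uniform on the sphere of radius $\sqrt\kappa$, independently of the errors. For small $c_1$, (5) gives the classical bound $\mathcal R_n\ge cn^{-2s/(2s+1)}$ (Stone, 1980).

Next choose $\gamma\in(0,\rho)$ with $(1+\gamma)(\rho+\gamma)\le(1+\delta/2)\rho$, and put
$$h=A(\gamma)^{-1}\exp\Big\{-\frac{(1+\delta)\rho n}{(2s+1)\kappa}\Big\}.$$
It remains to show that $\mathcal R_n\ge ch^{2s}$. If $h<n^{-1/2}$, this follows from the classical bound. Otherwise $p\ge cn/\log n$. By Assumption 3(b), $g_h(T_i)\ne0$ implies $n-i\le(\rho+\gamma)n$. Therefore
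$$\sum_i g_h(T_i)^2e^{(1+\gamma)(n-i)/\kappa}\le Cc_1^2\,n\,e^{-\delta\rho n/(2\kappa)}\le Cc_1^2\frac{p^2}n.$$
Also $\max_i g_h(T_i)^2\le c_1^2h^{2s}\le Cc_1^2p/n$. For small $c_1$, Lemma A.2 applies with $n_0=0$ and with $\gamma$ in place of $\delta$. Now (5) gives the bound.

The last two assertions follow by taking $\delta$ arbitrarily small. ∎

The next theorem has two purposes. Part (a) treats the current value of a trend, which Assumption 3 excludes. Part (b) shows that setting aside about $Kp\log n$ observations reflects a real loss of information.

**Theorem 4.** *(a) If $T_i=i/n$ and $t=1$, then, for large $n$ and uniformly in $1\le p\le n$,*
$$\mathcal R_n\asymp n^{-2s/(2s+1)}+\Big(\frac pn\log\frac{en}p\Big)^{2s}.$$

*(b) Suppose that $Kp\log n/n\to\theta\in(0,1)$. For almost every sequence of independent uniform points $T_i$ and all large $n$,*
$$c\,(n-Kp\log n)^{-2s/(2s+1)}\le\mathcal R_n\le C\,(n-Kp\log n)^{-2s/(2s+1)},$$
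*where $c$ and $C$ do not depend on $\theta$.*

**Proof.** (a) Put $h=n^{-1/(2s+1)}+10sK(p/n)\log(en/p)$. If $h>1$, use the estimator zero. Otherwise take $\tau=\lfloor nh/2\rfloor$ and $b=\tau/4$. Polynomial least squares on the points in $[1-h,1-h/2]$, evaluated at $1$, gives regular weights. We have $p\le Cmh$ and $e^{-\tau/(2\kappa)}\le(p/n)^{2s}$. Hence (6) is at most $Ch^{2s}$.

The classical lower bound holds as before. For the other term take $h=c_2(p/n)\log(en/p)$, with $0<c_2<\min(1,s-1/2)$. We may again suppose that $h\ge n^{-1/2}$, so that $p\ge c\sqrt n/\log n$. Then
$$\sum_i g_h(T_i)^2e^{2(n-i)/\kappa}\le Cc_1^2nh^{2s+1}(en/p)^{2c_2}\le Cc_1^2p^2/n.$$
Since $2s>1$, we also have $\max_i g_h(T_i)^2\le Cc_1^2p/n$. Apply Lemma A.2 with $n_0=0$ and $\delta=1$, and then (5).

(b) In (6) take $m=\lceil(1-\theta)n/2\rceil$, $b=(1-\theta)n/8$ and $h=m^{-1/(2s+1)}$. For large $n$, local polynomial weights are regular with a constant that depends only on $s$, and $\tau-2b\ge\kappa\log n$. The last product in (6) is $o\{(mh)^{-1}\}$. This proves the upper bound.

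For the lower bound take $n_0=\min\{n,\lceil2(1-\theta)n\rceil\}$ and $h=n_0^{-1/(2s+1)}$. For large $n$,
$$\sum_{i\le n_0}g_h(T_i)^2\le3c_1^2,\qquad \sum_{i\le n}g_h(T_i)^2=O(1).$$
Since $\max(2\theta-1,0)<\theta$, there are $\delta,\gamma>0$ with $e^{(1+\delta)(n-n_0)/\kappa}\le n^{1-\gamma}$ for large $n$. As $p\asymp n/\log n$, the conditions of Lemma A.2 hold eventually. The two mixtures are at distance at most $\sqrt3c_1+o(1)$, and (5) applies. ∎

**Remark 2.** The lower bounds concern an unknown feedback mechanism, which may depend on past errors and on the parameters. They make no claim about experiments whose assignment rule is known. The tuning of the estimator uses $K$ and $s$. We do not determine the rates for $s\le1/2$, and at $\theta=1$ Theorem 3 determines $\mathcal R_n$ only up to a factor $n^{o(1)}$.

## 4 ASYMPTOTIC NORMALITY

Define
$$s_n^2=\sum_{i\le m}a_i^2E\varepsilon_i^2,\qquad \hat s_n^2=\sum_{i\le m}a_i^2\{Y_i-X_i^T\hat\beta-\hat g_n(t)\}^2.$$
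Thus $s_n^2$ is the variance of $g_n^*(t)$.

**Assumption 4.** (a) The weights vanish for $|T_i-t|>h$, where $h\to0$, and
$$\sum a_i=1,\qquad \sum|a_i|=O(1),\qquad \max a_i^2=o\Big(\sum a_i^2\Big),\qquad \tau\sum a_i^2\to\infty.$$
(b) The $\varepsilon_i^2$ are uniformly integrable, $E\varepsilon_i^2\ge c$, and $s_n^{-2}\sum a_i^2\sigma_i^2\to1$ in probability.

The last condition is automatic when the variances are nonrandom, however irregularly they vary.

**Theorem 5.** *Let Assumptions 1, 2 and 4 hold, with $g\in\mathcal G_s$ and $|\beta|\le B$. Suppose that $Kp\log n\le(1-\delta)\tau$ for a fixed $\delta\in(0,1)$, and take $b=\delta\tau/2$. Then $\operatorname{Var}\hat g_n(t)/s_n^2\to1$, $\hat s_n/s_n\to1$ in probability, and*
$$\frac{\hat g_n(t)-E\hat g_n(t)}{\{\operatorname{Var}\hat g_n(t)\}^{1/2}}\longrightarrow N(0,1)$$
*in distribution. If the weights are also regular with a fixed constant, and $h^s=o(s_n)$, then $\{\hat g_n(t)-g(t)\}/\hat s_n\to N(0,1)$ in distribution.*

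**Proof.** Here $\Delta^2\le C/\tau$, $p/\tau\to0$ and $s_n^2\asymp\sum a_i^2$. By Theorem 1,
$$\Big\|\hat g_n(t)-\sum a_ig(T_i)-\sum a_i\varepsilon_i\Big\|_2=o(s_n).\tag{7}$$

The martingale differences $a_i\varepsilon_i/s_n$ satisfy the Lindeberg condition, by uniform integrability and $\max|a_i|=o(s_n)$. The sum of their conditional variances tends to one in probability. Their sum is therefore asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). Together with (7), this proves the variance formula and the first limit law.

Truncation and uniform integrability give $s_n^{-2}\sum a_i^2(\varepsilon_i^2-\sigma_i^2)\to0$ in $L_1$. The $i$th residual in $\hat s_n^2$ differs from $\varepsilon_i$ by
$$g(T_i)-\hat g_n(t)-X_i^T(\hat\beta-\beta).$$
Since $\sum a_i^2\le C\max|a_i|=o(s_n)$, we have $s_n\to0$. Hence $g(T_i)-\hat g_n(t)=o_P(1)$, uniformly over the indices with $a_i\ne0$. For $i\le m$, Lemma A.1 with $v=X_i$ and Assumption 2(b) give
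$$E\{X_i^T(\hat\beta-\beta)\}^2\le B(1+p)\Delta^2\to0.$$
The triangle inequality, with weights $a_i^2/s_n^2$, now yields $\hat s_n/s_n\to1$ in probability. Finally, regular weights give $\sum a_ig(T_i)-g(t)=O(h^s)$. ∎

**Remark 3.** Under Assumption 3, the conditions on $\tau$ and the weights can be met whenever
$$\limsup Kp\log n/(\rho n)<1.$$
Take $m=\lceil(1-\rho+\gamma)n\rceil$ with $\gamma$ small, and regular weights with $n^{-1/2}\le h\to0$. Then $s_n^2\asymp(nh)^{-1}$. For a time trend with $t<1$, the whole smoothing window eventually lies among the first $m$ observations. The asymptotic variance is then that of the full-sample smoother with $\beta$ known.

## 5 EXAMPLES

**Example 1 (arbitrary bounded feedback).** Let $X_i=\mu_i+u_i$, where $\mu_i$ is $\mathcal F_{i-1}$-measurable and $|\mu_i|\le1$. Let $u_i$ have conditional law $N(0,K'I)$ given $\mathcal F_{i-1}$, with $1<K'<K$. The vector $u_i$ may be correlated with $\varepsilon_{i-1}$. Assumption 2 holds for large $p$, because the conditional probability of $|X_i|^2>Kp$ tends to zero.

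For fixed $p$, any fixed centred law with positive definite covariance may replace the normal law, after rescaling and with suitable $K$ and $B$. This includes the usual random design $X_i=\mu(T_i)+u_i$, with $\mu$ bounded but not necessarily continuous.

**Example 2 (autoregressive covariates).** Let $X_0=0$ and $X_i=\Gamma X_{i-1}+\mu_i+u_i$, with $\|\Gamma\|\le c_0<1$ and $\mu_i$ as above. Let the $u_i$ be martingale differences with conditional covariance at least $I$ and $|u_i|^2\le Cp$. Summing a geometric series verifies Assumption 2 for suitable $K$ and $B$.

With several lags, Assumption 2(a) may hold only with $\mathcal F_{i-r}$ in place of $\mathcal F_{i-1}$. Applying (2) to every $r$th observation then gives Theorem 1 with $\lfloor\tau/r\rfloor$ in place of $\tau$.

**Example 3 (no feedback).** Nonrandom covariates do not satisfy Assumption 2(a), but they need no recursion. Let $X$ be the design matrix, let $\Omega=I+(k(T_i,T_l))_{i,l}$, and let $\lambda_*$ be the smallest eigenvalue of $X^T\Omega^{-1}X$. Suppose that $\lambda_*>0$, and take $m=n$ and
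$$\hat\beta=(X^T\Omega^{-1}X)^{-1}X^T\Omega^{-1}Y.$$
Then $v^T\hat\beta=w^TY$, where $w$ minimizes $w^T\Omega w$ subject to $X^Tw=v$. The minimum is at most $|v|^2/\lambda_*$, so
$$E\{v^T(\hat\beta-\beta)\}^2\le(B+\|g\|_{\mathcal H}^2)\,|v|^2/\lambda_*.\tag{8}$$

Consider the classical fixed design with fixed $p$. Here $X_i=\mu(T_i)+u_i$, the function $\mu$ is Lipschitz, $n^{-1}\sum u_iu_i^T$ has a positive definite limit, and the partial sums of the $u_i$, ordered by $T_i$, are $O(\sqrt n\log n)$. Let $U$ have rows $u_i^T$, and take $k(x,y)=e^{-|x-y|}$. The trial vector $w=U(X^TU)^{-1}v$ and Abel summation give $1/\lambda_*=O(n^{-1}\log^2n)$. For equal weights on a window containing of order $n^{2/3}$ points, $\sum a_iX_i=O(1)$. Thus, for Lipschitz $g$ and under Assumption 4(b), (8) gives (7) and hence asymptotic normality. The rate is $n^{-1/3}$ when the window has length of that order.

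Now let the $X_i$ be independent standard normal vectors, independent of all the errors, with $p\le n/4$. Since $\operatorname{tr}(\Omega-I)=n$, at least $n/2$ eigenvalues of $\Omega$ are at most $3$. Hence $\lambda_*\ge cn$ with probability tending to one, and (8) gives the rate $n^{-s/(2s+1)}$ in probability under Assumption 3. With feedback, Theorem 2 rules out even uniform consistency when $p\asymp n$.

## 6 APPENDIX

**Lemma A.1.** *Under Assumptions 1 and 2(a), every square integrable $\mathcal F_m$-measurable vector $v$ satisfies*
$$\|v^T(\hat\beta-\beta)\|_2\le\Delta\|v\|_2.$$

**Proof.** Put $w_i=v^TW_i$ and $S_i=v-\sum_{m<l\le i}w_lX_l$. Both are $\mathcal F_i$-measurable, and
$$v^T(\hat\beta-\beta)=-S_n^T\beta+\sum_{i>m}w_i\{g(T_i)+\varepsilon_i\}.\tag{9}$$

Consider a stage $I_j=\{i_0+1,\dots,i_1\}$, and write $q=q_j$, $\lambda=\lambda_j$ and $k_i=k(T_i,\cdot)$. Within this stage define
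$$H_{i_0}=0,\qquad H_i=\lambda H_{i-1}+w_ik_i,\qquad \Phi_i=|S_i|^2+b_j\|H_i\|_{\mathcal H}^2.$$
By (2),
$$qw_i=1\{|X_i|^2\le\kappa\}\,\{X_i^TS_{i-1}-b_j\lambda H_{i-1}(T_i)\}.$$
Expanding the squares gives
$$\begin{aligned}\Phi_i&=|S_{i-1}|^2+b_j\lambda^2\|H_{i-1}\|_{\mathcal H}^2-2qw_i^2+w_i^2(|X_i|^2+b_j)\\&\le|S_{i-1}|^2+b_j\lambda^2\|H_{i-1}\|_{\mathcal H}^2-qw_i^2.\end{aligned}$$
Assumption 2(a) gives $E(qw_i^2\mid\mathcal F_{i-1})\ge|S_{i-1}|^2/q$. Consequently
$$E\Phi_i\le\lambda^{2(i-i_0)}\|S_{i_0}\|_2^2,\qquad \sum_{i\in I_j}w_i^2\le|S_{i_0}|^2/q.\tag{10}$$

The second inequality, Assumption 1 and $|I_j|\le2q$ imply
$$\Big\|\sum_{I_j}w_i\varepsilon_i\Big\|_2\le\sqrt{B/b_j}\,\|S_{i_0}\|_2,\qquad \Big\|\sum_{I_j}|w_i|\Big\|_2\le\sqrt2\,\|S_{i_0}\|_2.$$
Moreover,
$$\sum_{I_j}w_ik_i=H_{i_1}+(1-\lambda)\sum_{i=i_0}^{i_1-1}H_i.$$
Use the first inequality in (10), Minkowski's inequality and the identity $\lambda^L+(1-\lambda)\sum_{l=0}^{L-1}\lambda^l=1$. For every $f\in\mathcal H$ they give
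$$\Big\|\sum_{I_j}w_if(T_i)\Big\|_2\le\|f\|_{\mathcal H}\,b_j^{-1/2}\|S_{i_0}\|_2.$$

By (10), each complete stage multiplies $E|S|^2$ by at most $e^{-1}$. Thus $\|S_{i_0}\|_2\le e^{-(j-1)/2}\|v\|_2$ in stage $j$. Write $g=f+(g-f)$ and note that
$$\sum_{j\ge1}2^{j/2}e^{-(j-1)/2}<10,\qquad \sqrt2\sum_{j\ge1}e^{-(j-1)/2}<4.$$
The $L_2$ norm of the sum in (9) is therefore at most $\|v\|_2$ times the infimum in (4).

Finally,
$$\kappa\sum_j\frac{|I_j|}{q_j}=\tau-\sum_j\frac{|I_j|b_j}{q_j}\ge\tau-2b.$$
So (10) gives $\|S_n\|_2^2\le e^{-(\tau-2b)/\kappa}\|v\|_2^2$, which bounds the first term of (9). ∎

The next lemma constructs feedback that hides the sign of $g$. Gaussian priors, combined with designs steered by the current estimate, appear in the lower bounds for adaptive linear regression cited in Section 1. Here the covariates must also remain conditionally nondegenerate. We achieve this by letting the difference between two posterior means move randomly, at the price of exponential growth.

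**Lemma A.2.** *For every $\delta>0$ there is $\eta=\eta(K,\delta)>0$ with the following property. Let $\log^2n\le p\le n$ and $0\le n_0\le n$. Suppose that the values $g_i=g(T_i)$ satisfy*
$$\max_i g_i^2\le\frac{\eta p}n,\qquad \sum_{i=1}^n g_i^2\exp\Big\{\frac{(1+\delta)(n-\max(i,n_0))}\kappa\Big\}\le\frac{\eta p^2}n.\tag{11}$$
*Then, for large $n$, there are laws $P_{\omega,\beta}$, $\omega=\pm1$, of model (1) with coefficient $\beta$, nonparametric part $\omega g$ and independent $N(0,1)$ errors, which satisfy Assumptions 1 and 2. There is also a prior on $\{|\beta|\le1\}$ under which the two mixtures have total variation distance at most*
$$\Big(\sum_{i\le n_0}g_i^2\Big)^{1/2}+o(1).$$
*The remainder is uniform in $p$, $n_0$ and $g$.*

**Proof.** In this proof, constants depend only on $K$ and $\delta$, and not on $\eta$.

*Step 1: deterministic quantities.* Choose $\gamma\in(0,1)$ with $1+\gamma\le K$ and $(1+\gamma)^4/(1-\gamma)\le1+\delta$. Put $x_0=\sqrt{1+\gamma}$ and $\ell=(\kappa-x_0^2)^{1/2}$. Starting from $d_{n_0}=n^{-1}\sum_{i\le n_0}g_i^2$, define for $i>n_0$
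$$r_i=\frac{|g_i|+x_0\sqrt{d_{i-1}}}{\ell\sqrt{(1-\gamma)p}},\qquad d_i=d_{i-1}+(1+\gamma)p\,r_i^2.$$
For large $n$ we have $\kappa/\ell^2\le1+\gamma$. The inequality $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$ then gives
$$d_i\le\{1+(1+\delta)/\kappa\}d_{i-1}+Cg_i^2/\kappa.$$
By (11) and $\kappa\le Kn$,
$$d_n\le\frac{C\eta p}n,\qquad \sum_i r_i^2\le\frac{C\eta}n,\qquad \max_i r_i^2\le\frac{C\eta}{np}.\tag{12}$$
Let $\Lambda=C_1n$, where $C_1=C_1(K)$ is chosen in Step 4. Take $\eta$ so small that $2\Lambda\sum r_i^2\le1/2$.

*Step 2: a preliminary process.* Fix $\omega$ and $\beta$. Every response is generated as $Y_i=X_i^T\beta+\omega g_i+\varepsilon_i$, with a fresh standard normal error. Write
$$G_i=4nI+\sum_{l\le i}X_lX_l^T.$$
For $i\le n_0$, draw $X_i$ independently and uniformly on the sphere of radius $\sqrt\kappa$. Then initialize
$$V=G_{n_0}^{-1},\qquad \bar\beta=V\sum_{i\le n_0}X_iY_i,\qquad D=-V\sum_{i\le n_0}X_ig_i.$$
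Since $\sum_{i\le n_0}X_iX_i^T\preceq V^{-1}$, we have $|D|^2\le\|V\|\sum_{i\le n_0}g_i^2\le d_{n_0}$.

At a step $i>n_0$, put $u=D/|D|$, or let $u$ be a fixed unit vector if $D=0$. Put $\Pi=I-uu^T$ and $z=\beta-\bar\beta-\omega D$. Draw $\xi\in u^\perp$ from
$$N\big(\omega r_i\Pi V^{-1}z,\ \Pi-r_i^2\Pi V^{-1}\Pi\big).\tag{13}$$
Call $\xi$ *typical* if $(1-\gamma)p\le|\xi|^2\le(1+\gamma)p$. With fresh randomness, draw $x=\pm x_0$ with equal probabilities and a uniform unit vector $\zeta$ orthogonal to $u$ and $\xi$. Put
$$y=-\frac{g_i+x|D|}{r_i|\xi|}$$
if $\xi$ is typical and $r_i>0$, and put $y=0$ otherwise. Set
$$X_i=xu+y\,\xi/|\xi|+(\ell^2-y^2)^{1/2}\zeta.\tag{14}$$
After generating $Y_i$, put $V_*=V-r_i^2\Pi$ and update the state to
$$D'=D+r_i\xi,\qquad V'=(V_*^{-1}+X_iX_i^T)^{-1},\qquad \bar\beta'=\bar\beta+V'X_i(Y_i-X_i^T\bar\beta).$$
A *failure* occurs when some $\xi$ is not typical or some $\|G_i\|$ exceeds $\Lambda$. After a failure, all remaining covariates are drawn independently from the sphere.

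We check that this process is well defined. Before failure, $|D'|^2=|D|^2+r_i^2|\xi|^2$. By induction, $|D|^2\le d_{i-1}$ at the start of step $i$, and hence $|y|\le\ell$. If $V^{-1}\preceq2\Lambda I$, then $V_*\succeq(1-2\Lambda r_i^2)V$. A second induction therefore gives, before failure,
$$(V')^{-1}\preceq\prod_{n_0<l\le i}(1-2\Lambda r_l^2)^{-1}G_i\preceq2\Lambda I.$$
Thus $V_*$ is positive definite, and so is the covariance in (13) on $u^\perp$.

By construction $|X_i|^2=\kappa$. For typical $\xi$,
$$X_i^TD'=x|D|+r_iy|\xi|=-g_i.\tag{15}$$
This includes the case $r_i=0$, in which $g_i=0$ and $D=0$.

*Step 3: the two mixtures.* Give $\beta$ the prior $N(0,I/(4n))$. Let the history include the auxiliary variables $\xi,x,\zeta$, but not $\beta$ or the errors. The state $(\bar\beta,D,V)$ is the same function of the history for both values of $\omega$. We claim that, before failure, the posterior law of $\beta$ under hypothesis $\omega$ is
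$$N(\bar\beta+\omega D,\ V).\tag{16}$$

At time $n_0$ this is the usual normal posterior. Suppose that it holds before step $i$. By (13), given the history, $\beta$ and $\xi$ are jointly normal with
$$\xi\sim N(0,\Pi),\qquad \operatorname{Cov}(\beta,\xi)=\omega r_i\Pi.$$
After $\xi$ is observed, the posterior is therefore $N(\bar\beta+\omega D',V_*)$. The variables $x$ and $\zeta$ carry no further information about $\beta$. If $\xi$ is typical, (15) shows that $Y_i$ has conditional law
$$N(X_i^T\bar\beta,\ 1+X_i^TV_*X_i).$$
The normal updating formula then gives (16) for the new state.

None of these conditional laws of $\xi,x,\zeta,Y_i$ depends on $\omega$. Hence, if the first $n_0$ observations agree, the two mixtures can be coupled to agree until failure. For the first $n_0$ observations, even with $\beta$ revealed, the total variation distance is that between two normal vectors with identity covariance and means $\pm(g_i)_{i\le n_0}$. It is at most $(\sum_{i\le n_0}g_i^2)^{1/2}$.

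*Step 4: failure is unlikely.* Under either mixture, each $|\xi|^2$ is conditionally $\chi^2_{p-1}$. An atypical value thus occurs with probability at most $2ne^{-cp}=o(1)$.

When $\xi\sim N(0,\Pi)$, rotation invariance shows that (14) has the law of
$$xu+\ell U,\tag{17}$$
where $U$ is uniform on the unit sphere of $u^\perp$ and independent of $x$. This law has mean zero. Its covariance is at least $(1+\gamma)I$, because $\ell^2/(p-1)\ge K$.

Under (17), and under the uniform law on the sphere of radius $\sqrt\kappa$, we have $E\exp\{c(v^TX_i)^2\}\le e$ for all unit vectors $v$, with $c=c(K)$. Successive conditioning gives
$$P\Big\{\sum_i(v^TX_i)^2>Mn\Big\}\le e^{n-cMn}.$$
The unit sphere has a $1/4$-net with at most $9^p\le9^n$ points. The norm of $\sum X_iX_i^T$ is at most twice the maximum of its quadratic form on this net. Thus $P(\|G_n\|>C_1n)\le e^{-n}$ for a suitable $C_1(K)$. The total probability of failure is $o(1)$.

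*Step 5: enforcing Assumption 2.* Define $P_{\omega,\beta}$ as in Step 2, with one further rule. If $z^TV^{-1}z>2p$ at the start of a step, then that covariate and all later ones are drawn independently from the sphere. By (16), this changes each mixture by at most $nP(\chi_p^2>2p)=o(1)$ in total variation. Conditioning the prior on $|\beta|\le1$ changes each by a further $o(1)$. This proves the asserted bound on the distance.

Now fix $\omega$ and $\beta$, and condition on everything that precedes a step at which (13) is used. Write that law as $N(\nu,I-J)$ on $u^\perp$. By (12),
$$|\nu|^2\le2\Lambda r_i^2\,z^TV^{-1}z\le C\eta,\qquad 0\preceq J\preceq(C\eta/p)I.$$
Its chi-square divergence from the standard normal law on $u^\perp$ is
$$\det(I-J^2)^{-1/2}\exp\{\nu^T(I+J)^{-1}\nu\}-1\le C\eta.$$
The divergence of the conditional law of $X_i$ from (17) is no larger.

Under (17), the fourth moment of $v^TX_i$ is bounded for unit $v$. By the Cauchy–Schwarz inequality, the first two conditional moments of $v^TX_i$ differ from those under (17) by at most $C\sqrt\eta$. For small $\eta$, the conditional mean of $X_i$ therefore has length at most one, and its conditional covariance is at least $I$. Both statements also hold for draws from the sphere.

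Let $\mathcal F_i$ be generated by all variables up to and including $X_i$, so that it contains $\varepsilon_{i-1}$ but not $\varepsilon_i$. Assumption 1 is immediate. The bounds on the conditional mean and covariance persist on conditioning down to $\mathcal F_{i-1}$. Since $|X_i|^2=\kappa$, Assumption 2(a) follows. Splitting $X_i$ into its conditional mean and a martingale difference gives
$$E\Big|\sum a_iX_i\Big|^2\le2\Big(\sum|a_i|\Big)^2+2Kp\sum a_i^2.$$
As $B\ge2K$, this gives Assumption 2(b). ∎
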